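# On Robust Barycenters: Optimal Round Complexity for Any Number of Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed-support barycenter of $m$ probability measures on $n$ points, with the input marginals enforced by a Kullback–Leibler penalty of strength $\tau$. Le et al. showed that their RobustIBP algorithm reaches error $\varepsilon$ in $\widetilde O(\tau/\varepsilon)$ iterations when $m=2$, and conjectured that its geometric rate persists for $m\ge3$. We prove this conjecture and then improve the complexity quadratically. For every $m$, a deterministic algorithm reaches error $\varepsilon$ after $\widetilde O(\sqrt{\tau/\varepsilon})$ rounds of products with Gibbs kernels, hence in $\widetilde O(mn^2\sqrt{\tau/\varepsilon})$ time. The number of rounds depends only polylogarithmically on $m$, $n$ and the costs, and it is optimal among scaling algorithms up to such factors. The method also gives a dimension-free quadratic speed-up of iterative Bregman projections for the standard entropic barycenter.

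## 1 Introduction

Barycenters of discrete measures are usually computed by scaling algorithms, such as iterative Bregman projections (IBP) [2]. These algorithms access the costs only through products with a Gibbs kernel. They therefore parallelize well and can exploit convolutions or low-rank factorizations.

For the Wasserstein barycenter with bounded costs, IBP reaches error $\varepsilon$ in $\widetilde O(1/\varepsilon^2)$ iterations [5]. Its accelerated versions take $\widetilde O(\sqrt n/\varepsilon)$ [6] and $\widetilde O(n^{1/3}/\varepsilon^{4/3})$ [7] iterations, so they pay a power of $n$. Dvinskikh and Tiapkin [8] obtained $\widetilde O(\|C\|_\infty/\varepsilon)$ by a different method, based on area convexity [9, 10].

To protect the barycenter from outliers, Le et al. [1] relaxed the input marginals by a Kullback–Leibler (KL) penalty, as in unbalanced transport [3, 4]. They proved that their RobustIBP algorithm takes $\widetilde O(\tau/\varepsilon)$ iterations for two measures. Their proof is a sup-norm contraction that does not extend to three measures, and they left that case as a conjecture.

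Two measures are special. They give a convex flow problem, for which almost-linear sequential algorithms exist [12], whereas the standard barycenter program with $m\ge3$ is not a flow problem [7]. Generic acceleration does not apply either. The penalty is smooth only relative to the entropy, and relative smoothness alone does not allow acceleration [16].

**Our Contribution:** We determine, up to polylogarithmic factors, how many rounds a scaling algorithm needs for the robust barycenter problem.

1. **On RobustIBP,** we prove the conjectured geometric rate for every $m$, which gives the complexity $\widetilde O(mn^2\tau/\varepsilon)$.
2. **On acceleration,** our main result is an algorithm with $\widetilde O(\sqrt{\tau/\varepsilon})$ rounds and complexity $\widetilde O(mn^2\sqrt{\tau/\varepsilon})$, for every $m$. It also accelerates the standard entropic barycenter and KL regression with a nonnegative matrix.
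3. **On optimality,** we show that $\Omega(\sqrt{\tau/\varepsilon})$ rounds are necessary in a model that contains the scaling algorithms above.

**Organization:** Section 2 sets up the problem. Section 3 treats RobustIBP, Section 4 the accelerated algorithm, and Section 5 the lower bound. Section 6 concludes. Complete proofs are in the supplement.

**Notation:** Functions and inequalities act on vectors entrywise. We write
$$\mathbf{KL}(x\|x')=\sum_k\Big(x_k\log\frac{x_k}{x'_k}-x_k+x'_k\Big),\qquad h^2(x,x')=\sum_k\big(\sqrt{x_k}-\sqrt{x'_k}\big)^2,$$
and recall that $h^2\le\mathbf{KL}$. The entropy is $H(x)=-\sum_k x_k(\log x_k-1)$. As in [1], we count arithmetic operations, including $\exp$ and $\log$. The notation $\widetilde O$ hides powers of $\log N$, where $N$ is defined in (2).

## 2 Background on Robust Barycenters

The input consists of positive probability vectors $\mathbf p_1,\dots,\mathbf p_m\in\mathbb R^n$ with $n\ge2$, positive weights $\omega_i$ summing to one, and costs $C_i\in\mathbb R_+^{n\times n}$. Put $\|C\|_\infty=\max_i\|C_i\|_\infty$. We call a row index $(i,k)$ an *atom* and a column index $j$ a *site*.

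Let $\mathcal D$ be the cone of tuples $X=(X_1,\dots,X_m)$ of nonnegative matrices with a common column sum. Let $\mathcal D_1$ consist of those with $\|X_i\|_1=1$. Define
$$q(X)_{ik}=\omega_i(X_i\mathbf 1)_k,\qquad b_{ik}=\omega_i(\mathbf p_i)_k,\qquad \mathbf{KL}(X\|Y)=\sum_i\omega_i\mathbf{KL}(X_i\|Y_i).$$

**Robust Semi-constrained Barycenter Problem (RSBP):** The RSBP of [1] and its entropic version minimize, over $\mathcal D_1$,
$$f(X)=\sum_i\omega_i\langle C_i,X_i\rangle+\tau\mathbf{KL}(q(X)\|b),\qquad g(X)=f(X)-\eta\sum_i\omega_iH(X_i).\tag{1}$$
The barycenter is the common column sum. An *$\varepsilon$-approximation* is a feasible point whose value is within $\varepsilon$ of the minimum. The entropy varies by at most $2\log n$ on $\mathcal D_1$. So for $\eta=\varepsilon/(4\log n)$, an $\varepsilon/2$-approximation for $g$ is an $\varepsilon$-approximation for $f$. We set
$$\kappa=\frac\tau\eta,\qquad \rho=\frac{\tau}{\tau+\eta},\qquad N=3+mn+\frac1{b_{\min}}+\kappa+\frac{\|C\|_\infty}{\eta}+\frac\eta\varepsilon.\tag{2}$$

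**Rounds:** The Gibbs kernel at temperature $\Theta$ is $K_i^\Theta=e^{-C_i/(\Theta\eta)}$. A *round* consists of $O(1)$ products with some $K_i^\Theta$ or its transpose for each $i$, together with $\widetilde O(mn)$ operations on vectors. It takes $\widetilde O(mn^2)$ time and, in our algorithms, polylogarithmic depth.

**Prices:** Put $\phi(X)=\sum_i\omega_i[\langle C_i,X_i\rangle/\eta-H(X_i)]$. For prices $w\in\mathbb R^{mn}$ on the atoms, define
$$V_{ij}(w)=-\log\sum_ke^{-C_{ikj}/\eta-w_{ik}},\qquad V_j=\sum_i\omega_iV_{ij},\qquad \Phi(w)=-\sum_je^{-V_j(w)}.$$
Each $V_j$ is concave and nondecreasing, and $V_j(w+c\mathbf 1)=V_j(w)+c$. The numbers $\pi_{ikj}=e^{V_{ij}(w)-C_{ikj}/\eta-w_{ik}}$ sum to one over $k$.

For site masses $\xi$, let $X(w,\xi)\in\mathcal D$ have entries $\pi_{ikj}\xi_j$. Write $X(w)=X(w,e^{-V(w)})$ and $q^w=q(X(w))$. The vectors $V(w)$ and $q^w$ are computed in one round. The rescaled primal objective and its dual are
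$$P(X)=\phi(X)+\kappa\mathbf{KL}(q(X)\|b)=g(X)/\eta,\qquad D(w)=\Phi(w)-\kappa\langle b,e^{w/\kappa}-1\rangle.$$

## 3 RobustIBP and its Computational Complexity

A *sweep* of RobustIBP [1, Algorithm 2] updates the dual variable $u$ and then the dual variable $v$. Put $w=-u/\eta$. After a sweep, the plan is $X(w)$ and $v_{ij}=\eta(V_{ij}(w)-V_j(w))$. The next sweep performs
$$w\leftarrow\rho\,\big(w+\log(q^w/b)\big).\tag{3}$$

**Theorem 1.** *Let $m\ge2$. Let $X^t$ be the normalized plan after $t\ge1$ sweeps, and let $X^*$ minimize $g$ on $\mathcal D_1$. Then*
$$g(X^{t+1})-g(X^*)+(\tau+\eta)\mathbf{KL}(X^*\|X^{t+1})\le\tau\,\mathbf{KL}(X^*\|X^t).\tag{4}$$
*Hence $\widetilde O(1+\tau/\eta)$ sweeps give an $\varepsilon$-approximation for $g$. With $\eta=\varepsilon/(4\log n)$, $\widetilde O(1+\tau/\varepsilon)$ sweeps give one for $f$.*

*Moreover, the dual variables after $t$ sweeps are within $c\rho^t$ of the dual optimum in sup norm, where $c$ depends on the instance.*

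*Proof sketch.* A sweep minimizes an upper bound on $g$ given by the data processing inequality, which holds for any $m$. The full proof is in Appendix B.

**Remark 1.** The last statement is the rate conjectured in [1]. The complexity bound comes from (4) and does not involve $c$. Inequality (4) is the standard estimate for relatively smooth and relatively strongly convex functions [13]. Viewing Sinkhorn's algorithm as mirror descent goes back to work such as [14, 15].

## 4 Accelerating the Robust Barycenter Problem

### 4.1 AcceleratedRobustIBP Algorithm

The curvature of $\Phi$ at $y$ is controlled by the load $q^y$ on the atoms. The curvature of the penalty is controlled by the current marginal $\bar q$. Momentum works when these two vectors are comparable. However, a momentum step can overload an atom by an arbitrarily large factor.

We correct this with nonnegative surcharges $d$ on the prices. For a stiffness $\Lambda\ge1$ and capacities $\lambda>0$, define
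$$E_\lambda(d)=\Lambda\langle\lambda,e^{d/\Lambda}-1\rangle,\qquad E^*_\lambda(q)=\sup_{d\ge0}\big[\langle d,q\rangle-E_\lambda(d)\big]=\Lambda\,\mathbf{KL}(\max\{q,\lambda\}\|\lambda).$$
Thus $E^*_\lambda$ charges only for load above capacity.

Minimizing $\phi(X)+\langle y,q(X)\rangle+E_\lambda^*(q(X))$ is itself a stiff robust barycenter problem. The next lemma shows that its duality gap can be closed in polylogarithmically many rounds, provided the primal is allowed slightly more capacity than the dual.

**Lemma 1 (Surcharges).** *Let $L\ge2$ be an integer. Suppose that $m,n,\Lambda,1/\omega_i\le e^L$, that $e^{-L}\le\lambda\le e^L$, and that $V(y)\ge-\Lambda L$. In $O(L^{10})$ rounds, the procedure $\mathrm{Surcharge}(y,\lambda)$ of Appendix C returns $d\ge0$ and a plan $X=X(y+d,\xi)$ with*
$$\phi(X)+\langle y,q(X)\rangle+E^*_{50L\lambda}(q(X))\le\Phi(y+d)-E_\lambda(d)+25L2^{-L}\Lambda\|\lambda\|_1.\tag{5}$$

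Below, $c_0$ is a sufficiently large absolute constant.

> **Algorithm 1: AcceleratedRobustIBP**
>
> **Parameters:** $L=\lceil c_0\log N\rceil$, $M=150L$, $\theta=1/(3M\sqrt\kappa)$, $\Lambda=\theta\kappa$. If $\Lambda<1$, run RobustIBP instead.
>
> **Initialization:** Add one constant to all costs so that $\Phi(0)=-1$. Set $w=0$ and $\bar X_i=\mathbf 1\mathbf 1^\top/n^2$.
>
> **Repeat** $T=\lceil6\theta^{-1}\log N\rceil$ times:
> 1. $\bar q\leftarrow q(\bar X)$, $\;z\leftarrow\kappa\log(\bar q/b)$, $\;y\leftarrow(1-\theta)w+\theta z$.
> 2. $(X,d)\leftarrow\mathrm{Surcharge}(y,3\bar q)$.
> 3. $a\leftarrow\min\{\log2,\ \frac12\log(q^{y+d}/\bar q)\}$.
> 4. $w\leftarrow y+d+a$, $\;\bar X\leftarrow(1-\theta)\bar X+\theta X$.
>
> **Return** $\bar X/\|q(\bar X)\|_1$.

The loop needs only the marginals of $\bar X$. The plan itself can be stored through its scaling vectors.

### 4.2 Complexity Analysis

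**Theorem 2.** *For every $m\ge2$ and all $\tau,\eta,\varepsilon>0$, Algorithm 1 returns an $\varepsilon$-approximation of the entropic RSBP in*
$$\widetilde O\big(1+\sqrt{\tau/\eta}\big)\ \text{rounds}.$$
*Consequently, an $\varepsilon$-approximation of the RSBP is computed in $\widetilde O(1+\sqrt{\tau/\varepsilon})$ rounds, and in time*
$$\widetilde O\big(mn^2(1+\sqrt{\tau/\varepsilon})\big).$$

*Proof sketch.* Inequality (5) pays for the overloaded atoms, and the half Sinkhorn step in line 3 pays for the others. As a result, the gap $P(\bar X)-D(w)$ contracts by $1-\theta$ in each iteration.

To prove Lemma 1, we raise the site masses by small factors. For fixed site masses the $m$ measures decouple, and their equilibrium surcharges increase with those masses. Each equilibrium is found by repeatedly halving the temperature. An exponential moment inequality shows that each halving perturbs the capacities only slightly. The details are in Appendices C and D.

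**Remark 2.** The outer loop draws on the excessive gap technique [17] and inexact proximal acceleration [18]. Multiplicative increments and exponentially growing prices come from packing algorithms [19, 20, 21]. Halving the temperature is the classical $\varepsilon$-scaling idea; see [22]. The new parts are Lemma 1 and its use to obtain acceleration.

**Remark 3 (Fast kernels).** Only the $O(\log N)$ temperatures $1,2,4,\dots$ are used. For translation-invariant costs on a regular grid of fixed dimension, kernel products are convolutions, and the barycenter is found in time $\widetilde O(mn(1+\sqrt{\tau/\varepsilon}))$.

Each kernel may also be replaced by a matrix that agrees with it entrywise within a factor $e$, at the price of error $2\varepsilon$ for $f$ (Appendix E). Given such matrices in factored form with rank $r$, the time is $\widetilde O(mnr(1+\sqrt{\tau/\varepsilon}))$.

### 4.3 Further Consequences

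The standard barycenter problems impose $q(X)=b$ in place of the penalty.

**Corollary 1.**

*(a) Let $R=\|C\|_\infty+\eta\log(1/b_{\min})$ and $0<\zeta<1$. In $\widetilde O(\sqrt{R/(\eta\zeta)})$ rounds one finds $X\in\mathcal D_1$ with $\sum_i\omega_i\|X_i\mathbf 1-\mathbf p_i\|_1\le\zeta$, whose entropic cost exceeds the optimal entropic barycenter cost by at most $R\zeta$.*

*(b) An exactly feasible $\varepsilon$-approximation of the Wasserstein barycenter is found in $\widetilde O(1+\|C\|_\infty/\varepsilon)$ rounds.*

**Remark 4.** The bound for IBP corresponding to (a) is $O(R/(\eta\zeta))$ [5], so (a) takes its square root without losing a power of $n$. For two-marginal entropic transport, an accelerated rate was obtained in [11]. Part (b) improves on [5, 6, 7] and matches [8].

**Theorem 3.** *Let $A\in\mathbb R_+^{r\times n}$ have columns summing to one and no zero row. Let $b$ be a positive probability vector and $c\in\mathbb R^n_+$. Then $\langle c,x\rangle+\tau\mathbf{KL}(Ax\|b)$ can be minimized over the simplex to error $\varepsilon$ using $\widetilde O(1+\sqrt{\tau/\varepsilon})$ products with $A$ and $A^\top$. Here $N$ also includes $r$, $\|c\|_\infty/\eta$ and the reciprocal of the smallest row sum of $A$.*

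This covers unbalanced multimarginal transport with an explicit cost tensor, and the KL regression problem solved by SMART [24]. For least squares with nonnegative data, a comparable rate was known through randomized coordinate descent [23].

## 5 A Lower Bound for Scaling Algorithms

In an *anonymous algorithm*, every atom and every site holds a state of unlimited size. Atom $(i,k)$ starts in state $(i,(\mathbf p_i)_k)$, and all sites start in the same state.

In one *exchange*, each atom receives the multiset of pairs (cost, state) over all sites, and each site receives the corresponding multiset over all atoms. All of them then update their states by a common deterministic rule. Each entry of the output $X\in\mathcal D_1$ is a function of its cost and the states of its atom and site.

Products with any entrywise function of the costs, global sums and inner products each take $O(1)$ exchanges. The model therefore contains IBP, RobustIBP, their momentum variants and Algorithm 1.

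**Theorem 4.** *For every $m\ge2$, $\tau>0$ and even $n\ge4$, there is an instance with $\|C\|_\infty=\tau$ on which every anonymous algorithm with fewer than $n/2$ exchanges has error at least $\tau/(32n^2)$. Hence error $\varepsilon$ requires $\Omega(\sqrt{\tau/\varepsilon})$ exchanges in the worst case.*

The proof, in Appendix F, combines the usual path construction for first-order lower bounds with the symmetry argument behind colour refinement [26].

## 6 Conclusion

For any number of measures, the round complexity of scaling algorithms for the robust barycenter problem is $\widetilde\Theta(\sqrt{\tau/\varepsilon})$. RobustIBP itself converges at the rate conjectured in [1].

Our results are theoretical. The proof of Theorem 2 loses a factor $O(\log^{12}N)$, which we have not optimized, and we report no experiments. The lower bound applies to anonymous algorithms and does not rule out faster sequential methods of another kind.

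---

# Supplement

## A Useful Lemmas

**Lemma 2.** *For $Y,Y'\in\mathcal D$, prices $w,a$ and site masses $\xi>0$:*

*(a) $\phi(X)+\langle w,q(X)\rangle=\langle\xi,V(w)+\log\xi-1\rangle$ for $X=X(w,\xi)$.*

*(b) $\phi(Y)+\langle w,q(Y)\rangle=\Phi(w)+\mathbf{KL}(Y\|X(w))$.*

*(c) $\mathbf{KL}(q(Y)\|q(Y'))\le\mathbf{KL}(Y\|Y')$.*

*(d) $\Phi(w+a)\ge\Phi(w)+\langle q^w,1-e^{-a}\rangle$.*

*In particular, $\Phi$ is concave, $\nabla\Phi(w)=q^w$, and $D(w)\le P(Y)$.*

*Proof.* Part (a) follows by substitution. For (b), note that
$$\log X(w)_{ikj}=V_{ij}-V_j-C_{ikj}/\eta-w_{ik}.$$
The terms $V_{ij}-V_j$ cancel in $\mathbf{KL}(Y\|X(w))$, because the $Y_i$ have a common column sum. Part (c) is the log-sum inequality.

By (b) and (c),
$$\Phi(w+a)-\Phi(w)=\min_Y\big[\mathbf{KL}(Y\|X(w))+\langle a,q(Y)\rangle\big]\ge\min_{x\ge0}\big[\mathbf{KL}(x\|q^w)+\langle a,x\rangle\big].$$
The last minimum equals $\langle q^w,1-e^{-a}\rangle$, which proves (d). The final claims follow from (b) and Fenchel's inequality. ∎

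## B RobustIBP: Proof of Theorem 1

Let $w^+$ be the update (3) of $w$, and define
$$G(Y)=P(Y)+\kappa\big[\mathbf{KL}(Y\|X(w))-\mathbf{KL}(q(Y)\|q^w)\big].$$
By Lemma 2(c),
$$P(Y)\le G(Y)\le P(Y)+\kappa\mathbf{KL}(Y\|X(w)).$$
By Lemma 2(b), the following three expressions equal $G(Y)$ up to constants:
$$(1+\kappa)\phi(Y)+\kappa\langle w+\log(q^w/b),q(Y)\rangle,\qquad(1+\kappa)\big[\phi(Y)+\langle w^+,q(Y)\rangle\big],\qquad(1+\kappa)\mathbf{KL}(Y\|X(w^+)).$$
Comparing $G(Y)$ with $G(X(w^+))$ gives
$$P(X(w^+))-P(Y)+(1+\kappa)\mathbf{KL}(Y\|X(w^+))\le\kappa\mathbf{KL}(Y\|X(w)).\tag{6}$$
For $Y\in\mathcal D_1$, normalizing $X(w)$ and $X(w^+)$ changes each divergence by a constant. The same argument therefore applies to the normalized plans, which proves (4).

**The complexity.** After the first sweep, $\|w\|_\infty\le\|C\|_\infty/\eta+\log(n/b_{\min})$, so $\mathbf{KL}(X^*\|X^1)=O(N)$. By (4), $g(X^{t+1})-g(X^*)=O(\tau N\rho^{t-1})$. Thus $O((1+\kappa)\log N)$ sweeps suffice.

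**The dual variables.** Apply (6) with $Y$ the minimizer of $P$ on $\mathcal D$, whose entries are positive. Then $q^{w^t}$ converges geometrically to $q^*=q(Y)$. By (3), $w^t$ converges geometrically to $w^*=\kappa\log(q^*/b)$.

Let $Q=\operatorname{diag}(q^*)$. Concavity and Lemma 2(d) give $-Q\preceq\nabla^2\Phi(w^*)\preceq0$. The Jacobian of (3) at $w^*$ is $\rho(I+Q^{-1}\nabla^2\Phi(w^*))$, so its operator norm for $\|x\|_Q=\sqrt{x^\top Qx}$ is at most $\rho$. Hence $e_t=\|w^t-w^*\|_Q$ satisfies
$$e_{t+1}\le\rho e_t(1+O(e_t)).$$
Since $\sum_te_t<\infty$, we get $e_t=O(\rho^t)$. Both $u$ and $v$ are Lipschitz functions of $w$, which completes the proof. ∎

## C Surcharges: Proof of Lemma 1

Throughout this appendix, $y,\Lambda,L$ are as in Lemma 1, and $\gamma=1/(120L)$.

### C.1 Supply and Equilibrium

Let $\sigma:[0,\infty)\to[-1,0]$ be the continuous function with
$$\sigma(2^{-r}\Lambda)=-r/L\qquad(r=0,\dots,L)$$
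that is linear between these points and constant outside them. Define
$$s(t)=e^{t/\Lambda+\sigma(t)},\qquad S(t)=\int_0^ts,\qquad S_0(t)=\Lambda(e^{t/\Lambda}-1).$$
We regard $s(t)$ as the supply per unit of capacity at surcharge $t$. It is strictly increasing, $1/e\le s(t)\le e^{t/\Lambda}$, and $S\le S_0$.

**Lemma 3.** *For every $d\ge0$,*
$$d\,s(d)-S(d)\ \ge\ \sup_{t\ge0}\big[t\,s(d)-2S_0(t)\big]+\frac{S_0(d)}{10L}-2^{-L}\Lambda.$$

*Proof.* The supremum equals $\int_0^d(s(d)-2e^{t/\Lambda})_+\,dt$. Subtracting it from the left side leaves
$$I=\int_0^d\big(\min\{s(d),2e^{t/\Lambda}\}-s(t)\big)\,dt,$$
whose integrand is nonnegative. We consider three cases.

- If $d\ge\Lambda$, the integrand is at least $(\sqrt e-1)e^{t/\Lambda}$ for $t\le d-\Lambda/2$. Hence $I\ge(\sqrt e-1)S_0(d-\Lambda/2)\ge S_0(d)/5$.
- If $2^{1-L}\Lambda\le d\le\Lambda$, then $\sigma(d)-\sigma(d/2)=1/L$. The integrand is at least $1/(eL)$ for $t\le d/2$. Since $S_0(d)\le(e-1)d$, we get $I\ge S_0(d)/(10L)$.
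- If $d\le2^{1-L}\Lambda$, then $S_0(d)/(10L)\le2^{-L}\Lambda$, and $I\ge0$ suffices. ∎

For site masses $\xi\ge0$ and capacities $\mu>0$, let
$$J_\mu(\xi)=\max_{d\ge0}\big[\langle\xi,V(y+d)\rangle-\langle\mu,S(d)\rangle\big].$$
The objective is strictly concave and tends to $-\infty$ as $d$ grows. We call its maximizer $d(\xi,\mu)$ the *equilibrium*. With $q=q(X(y+d,\xi))$, it is characterized by
$$q\le\mu\,s(d),\quad\text{with equality wherever }d>0.\tag{7}$$
Clearly $d(t\xi,t\mu)=d(\xi,\mu)$ for $t>0$.

**Lemma 4.** *If $\xi\le\xi'$ and $\mu\ge\mu'$, then $d(\xi,\mu)\le d(\xi',\mu')$.*

*Proof.* Call the two equilibria $d$ and $d'$. Suppose that $d-d'$ has a positive maximum at $(i,k)$. Then $\pi_{ikj}\le\pi'_{ikj}$ for every $j$. By (7),
$$\mu_{ik}s(d_{ik})=q_{ik}\le q'_{ik}\le\mu'_{ik}s(d'_{ik}).$$
This contradicts $d_{ik}>d'_{ik}$. ∎

### C.2 Computing an Equilibrium

**Lemma 5.** *Suppose $0<\xi\le e^{O(L)}$ and $\mu\ge e^{-O(L)}$. In $O(L^8)$ rounds one can compute a vector $\mathrm{Eq}(\xi,\mu)$ that equals $d(\xi,\tilde\mu)$ for some $\tilde\mu$ with $e^{-\gamma}\mu\le\tilde\mu\le e^\gamma\mu$.*

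*Proof.* Condition (7) decouples over the measures. We treat them in parallel, so fix $i$ and drop it from the notation. At temperature $\Theta$, let
$$\pi^\Theta_{kj}(d)\propto e^{-(C_{kj}/\eta+y_k+d_k)/\Theta},\qquad q_k^\Theta(d)=\omega_i\sum_j\xi_j\pi^\Theta_{kj}(d),$$
where $\pi^\Theta$ is normalized over $k$. Call $d\ge0$ a *$(\Theta,\mu)$-equilibrium* if (7) holds for $q^\Theta(d)$. Let $\beta=c_1\gamma/L^2$ for a small absolute constant $c_1$.

**One halving.** Suppose $d^0$ is a $(2\Theta,\mu)$-equilibrium. Put
$$F_k(d)=d_k+\Theta\log q_k^\Theta(d).$$
This depends on $d$ only through the column normalizers, so it is $1$-Lipschitz in sup norm. Let $\mathcal T(d)_k$ be the least $t\ge0$ with
$$F_k(d)\le t+\Theta\log(\mu_ks(t))+\beta^2(t-d_k^0).\tag{8}$$
The right side is piecewise linear with $L+2$ pieces, each of slope at least $1+\beta^2$. Thus $\mathcal T$ is computed exactly in one round, and it contracts the sup norm by $1/(1+\beta^2)$.

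Let $d^*$ be its fixed point and $\Delta=(d^*-d^0)/\Theta$. We claim that
$$\|\Delta\|_\infty=O\big(\beta^{-1}(L+\log(1/\beta))\big).\tag{9}$$

**Proof of (9).** Write $\pi^0=\pi^{2\Theta}(d^0)$ and $\pi=\pi^\Theta(d^*)$, with loads $q^0$ and $q$. For each $j$ there is $Z_j>0$ such that
$$e^{\Delta_k}=\frac{(\pi^0_{kj})^2}{Z_j\pi_{kj}}\qquad\text{for all }k.$$
Every probability vector $x$ satisfies $\sum x_k^{1-\alpha}\le n^\alpha$ and $\sum x_k^{1+\alpha}\ge n^{-\alpha}$ for $0\le\alpha\le1$. Using also $\pi,\pi^0\le1$, we obtain
$$\sum_k\pi_{kj}e^{\beta\Delta_k}\le Z_j^{-\beta}n^\beta,\qquad\sum_k\pi^0_{kj}e^{\beta\Delta_k}\ge Z_j^{-\beta}n^{-2\beta},$$
$$\sum_k\pi^0_{kj}e^{-\beta\Delta_k}\le Z_j^{\beta}n^{2\beta},\qquad\sum_k\pi_{kj}e^{-\beta\Delta_k}\ge Z_j^{\beta}n^{-\beta}.$$
Eliminating $Z_j$ and summing with weights $\omega_i\xi_j$ gives
$$\langle q,e^{\beta\Delta}\rangle\le n^{3\beta}\langle q^0,e^{\beta\Delta}\rangle,\qquad\langle q^0,e^{-\beta\Delta}\rangle\le n^{3\beta}\langle q,e^{-\beta\Delta}\rangle.\tag{10}$$

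If $\Delta_k>0$, then $d_k^*>0$, and therefore
$$q_k=\mu_ks(d_k^*)e^{\beta^2\Delta_k}\ge\max\{\mu_k/e,\ q_k^0e^{\beta^2\Delta_k}\}.$$
Let $t_0=(1+3\log n)/\beta$. For $\Delta_k>t_0$ this gives $n^{3\beta}q_k^0\le e^{-\beta}q_k$. The first inequality in (10) then yields
$$(1-e^{-\beta})\sum_{k:\,\Delta_k>t_0}q_ke^{\beta\Delta_k}\le n^{3\beta}e^{\beta t_0}\|\xi\|_1.$$
Every $q_k$ on the left is at least $e^{-O(L)}$. This proves the upper bound on $\Delta$ in (9).

If $\Delta_k<0$, then $d_k^0>0$, so
$$q_k^0=\mu_ks(d_k^0)\ge\max\{\mu_k/e,\ q_ke^{-\beta^2\Delta_k}\}.$$
The same argument with the second inequality in (10) proves the lower bound.

**Stopping.** Iterate $\mathcal T$ from $d^0$. By (9), after $O(\beta^{-2}\log(L/\beta))$ steps, two consecutive iterates $d'$ and $d=\mathcal T(d')$ lie within $\beta\Theta$ of $d^*$. Define $\mu'$ by
$$\Theta\log(\mu'_k/\mu_k)=\beta^2(d_k-d_k^0)+F_k(d)-F_k(d').$$
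By (8), $d$ is exactly a $(\Theta,\mu')$-equilibrium. By (9),
$$\|\log(\mu'/\mu)\|_\infty=O\big(\beta(L+\log(1/\beta))\big).$$

**All temperatures.** Start at the least power of two $\Theta\ge\Lambda$, with $d^0=0$ and without the last term of (8). The slopes are then at least $2$, and the fixed point is at most $O(L\Theta)$ by (7). So the same stopping rule applies.

Now halve the temperature until $\Theta=1$, replacing $\mu$ by $\mu'$ after each stage. There are $O(L)$ stages, each of $O(L^7)$ rounds. For small $c_1$, the total change in $\log\mu$ is at most $\gamma$. ∎

### C.3 Detailed Proof of Lemma 1

> **Algorithm 2: Surcharge$(y,\lambda)$**
>
> **Initialization:** $\mu=25L\lambda$, $\;\xi^0=0$, $\;d^0=0$, $\;\xi^1=\min\{\mu_{\min}/(3n),\ e^{-V(y)}\}$.
>
> **For** $r=1,\dots,\lceil c_2L/\gamma\rceil$, with $c_2$ a large absolute constant:
> 1. $d^r\leftarrow\mathrm{Eq}(\xi^r,\mu)$.
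> 2. $\xi^{r+1}\leftarrow\max\big\{\xi^r,\ \min\{e^\gamma\xi^r,\ e^{-V(y+d^r)}\}\big\}$.
>
> **Return** $d=\mathrm{Eq}(\xi,e^{-2\gamma}\mu)$ and $X=X(y+d,\xi)$, where $\xi$ is the last iterate.

The output satisfies $d=d(\xi,\tilde\mu)$ for some $\tilde\mu$ with $e^{-3\gamma}\mu\le\tilde\mu\le e^{-\gamma}\mu$. By Lemma 4, $d\ge d^r$ for every $r$.

**Upper bound on the site masses.** Fix $r\ge1$ and $j$. For each $i$, some $k$ has $\pi_{ikj}\ge1/n$ at prices $y+d^r$. This atom has load at least $\omega_i\xi_j^r/n$, so (7) gives $d^r_{ik}\ge\Lambda(\log\xi_j^r-O(L))$. Moreover,
$$V_{ij}(y+d^r)=C_{ikj}/\eta+y_{ik}+d^r_{ik}+\log\pi_{ikj}\ge V_{ij}(y)+d^r_{ik}-\log n.$$
Averaging over $i$ gives
$$V_j(y+d^r)\ge\Lambda(\log\xi_j^r-O(L)).\tag{11}$$
Thus $\xi_j^r$ stops growing once it exceeds some $B=e^{O(L)}$. By induction, all calls satisfy the hypotheses of Lemma 5. The total number of rounds is $O(L^{10})$.

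**Lower bound on $\Phi(y+d)$.** For each $j$, either $\xi_j^1=e^{-V_j(y)}$ or $\xi_j^1\ge e^{-O(L)}$. In the second case, $\xi_j$ cannot grow by the full factor $e^\gamma$ in every step. So in both cases, $\xi_j^{r+1}\ge e^{-V_j(y+d^r)}$ for some $r\ge0$. Since $d\ge d^r$, we get $\xi\ge e^{-V(y+d)}$, and hence
$$\Phi(y+d)\ge-\|\xi\|_1.\tag{12}$$

**Upper bound on the cost.** Put $\mu^+=e^{2\gamma}\mu$ and $W^r=V(y+d(\xi^r,\mu^+))$. By Lemma 4, $W^r$ is nondecreasing in $r$.

We also have $W^{r+1}\le V(y+d^r)$. For $r=0$ this holds because $d(\xi^1,\mu^+)=0$. For $r\ge1$ it follows from Lemma 4, since
$$d(\xi^{r+1},\mu^+)=d(e^{-\gamma}\xi^{r+1},e^\gamma\mu)\le d^r.$$

Fix $j$, and let $r$ be the last step with $\xi_j^{r+1}>\xi_j^r$. Then $V_j(y+d^r)\le-\log\xi_j$. Consequently $W_j^{r'+1}\le-\log\xi_j$ for all $r'\le r$.

The definition of $J$ gives
$$J_{\mu^+}(\xi^{r+1})-J_{\mu^+}(\xi^r)\le\langle W^{r+1},\xi^{r+1}-\xi^r\rangle.$$
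Summing over $r$ and using $J_{\mu^+}(0)=0$, we obtain
$$\langle\xi,V(y+d)\rangle-\langle\mu^+,S(d)\rangle\le J_{\mu^+}(\xi)\le-\langle\xi,\log\xi\rangle.$$
Write $q=q(X)$. Lemma 2(a) and (12) now give
$$\phi(X)+\langle y,q\rangle+\langle d,q\rangle-\langle\mu^+,S(d)\rangle\le\Phi(y+d).\tag{13}$$

**Conclusion.** Apply Lemma 3 to each atom with $d_{ik}>0$, where $q_{ik}=\tilde\mu_{ik}s(d_{ik})$. The other atoms have $q_{ik}\le\tilde\mu_{ik}$ and contribute nothing. This gives
$$\langle d,q\rangle-\langle\tilde\mu,S(d)\rangle\ge E^*_{2\tilde\mu}(q)+\frac{E_{\tilde\mu}(d)}{10L}-2^{-L}\Lambda\|\tilde\mu\|_1.$$
In addition,
$$\langle\mu^+-\tilde\mu,S(d)\rangle\le(e^{5\gamma}-1)E_{\tilde\mu}(d)\le\frac{E_{\tilde\mu}(d)}{20L}.$$
Substitute both bounds into (13) and use $20L\lambda\le\tilde\mu\le25L\lambda$. The result is (5). ∎

## D Detailed Proof of Theorem 2

If $\Lambda<1$, then $\kappa=O(L^2)$ and Theorem 1 applies. Assume therefore that $\Lambda\ge1$.

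The shift of the costs changes $g$ on $\mathcal D_1$ by a constant. After the shift, $X(0)\in\mathcal D_1$, and Lemma 2(b) gives
$$P(Y)+1=\mathbf{KL}(Y\|X(0))+\kappa\mathbf{KL}(q(Y)\|b).\tag{14}$$
Let $\Gamma=P(\bar X)-D(w)$ denote the duality gap.

### D.1 One Iteration

Assume for now that Lemma 1 applies. Write $q=q(X)$, $q'=q^{y+d}$ and $E=E_{\bar q}$, and mark updated variables by $+$. With $\delta=75L2^{-L}\Lambda\|\bar q\|_1$, inequality (5) reads
$$\phi(X)+\langle y,q\rangle+E^*_{M\bar q}(q)\le\Phi(y+d)-3E(d)+\delta.\tag{15}$$
We will prove that
$$\Gamma^+\le(1-\theta)\Gamma+2\delta.\tag{16}$$

**Decomposition of the gap.** Let $\psi(w)=\kappa\langle b,e^{w/\kappa}-1\rangle$, the conjugate of $\kappa\mathbf{KL}(\cdot\|b)$. The gradient of the penalty at $\bar q$ is $z$. Expanding the penalty around $\bar q$ and using the convexity of $\phi$,
$$P(\bar X^+)\le(1-\theta)P(\bar X)+\theta\big[\phi(X)+\langle z,q\rangle-\psi(z)\big]+\kappa\mathbf{KL}(\bar q^+\|\bar q).$$
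Lemma 2(b) gives $D(w)\le\phi(X)+\langle w,q\rangle-\psi(w)$. Finally, $w^+=(1-\theta)w+\theta(z+(d+a)/\theta)$, so convexity gives
$$\psi(w^+)\le(1-\theta)\psi(w)+\theta\psi(z)+E(d+a).$$
Combining these three bounds,
$$\Gamma^+\le(1-\theta)\Gamma+\phi(X)+\langle y,q\rangle+\kappa\mathbf{KL}(\bar q^+\|\bar q)-\big[\Phi(w^+)-E(d+a)\big].\tag{17}$$

**Lower bound of $\Phi(w^+)-E(d+a)$.** Since $d\ge0$, $a\le\log2$ and $\Lambda\ge1$,
$$E(d+a)\le2E(d)+E(a)\le2E(d)+\langle\bar q,e^a-1\rangle.$$
At each atom, consider $q'(1-e^{-a})-\bar q(e^a-1)$. If $q'\le4\bar q$, it equals $(\sqrt{q'}-\sqrt{\bar q})^2$. Otherwise it equals $q'/2-\bar q\ge q'/4$. Lemma 2(d) therefore yields
$$\Phi(w^+)-E(d+a)\ge\Phi(y+d)-2E(d)+\tfrac14h^2(q',\bar q).\tag{18}$$

**Upper bound of $\kappa\mathbf{KL}(\bar q^+\|\bar q)$.** For every $x\ge0$ we claim that
$$\kappa\,\mathbf{KL}(1+\theta(x-1)\,\|\,1)\le\Lambda\,\mathbf{KL}(\max\{x,M\}\|M)+\frac{(\sqrt x-1)^2}{2M}.\tag{19}$$
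For $x\le2M$, the left side is at most
$$\kappa\theta^2(x-1)^2\le4M\kappa\theta^2(\sqrt x-1)^2=\frac4{9M}(\sqrt x-1)^2.$$
For $x\ge2M$, its derivative is $\Lambda\log(1+\theta(x-1))$. This is at most $\Lambda\log(x/M)$ because $\theta\le1/(2M)$. So (19) holds for all $x$.

Next, Lemma 2(b,c), inequality (15) and the definition of $E^*$ give
$$h^2(q,q')\le\mathbf{KL}(X\|X(y+d))\le\langle d,q\rangle-E^*_{M\bar q}(q)+\delta\le ME(d)+\delta.$$
Apply (19) with $x=q/\bar q$, sum with weights $\bar q$, and use $h^2(q,\bar q)\le2h^2(q,q')+2h^2(q',\bar q)$. We obtain
$$\kappa\mathbf{KL}(\bar q^+\|\bar q)\le E^*_{M\bar q}(q)+E(d)+\frac{\delta+h^2(q',\bar q)}M.\tag{20}$$
Substituting (15), (18) and (20) into (17) proves (16).

### D.2 The Complexity of Algorithm 1

The entries of $X(0)$ are at least $n^{-2}e^{-2\|C\|_\infty/\eta}$. By (14), the initial gap is at most
$$2\|C\|_\infty/\eta+\kappa\log(1/b_{\min})\le2N^2.$$
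We show by induction that, for $t\le T$,
$$\Gamma_t\le2N^2(1-\theta)^t+\frac1{4N^2}.\tag{21}$$

**The hypotheses of Lemma 1.** Assume (21) at step $t<T$. The implied constants below do not depend on $c_0$.

- Averaging gives $\bar q\ge(1-\theta)^Tb_{\min}/n\ge N^{-O(1)}$.
- Weak duality gives $P(\bar X)\le\Gamma+P(0)=\Gamma+\kappa$. By (14), $\|\bar q\|_1\le N^{O(1)}$.
- We have $-1-\Gamma\le D(w)\le\kappa-\sum_je^{-V_j(w)}$. Hence $V(w)\ge-O(\log N)$.
- We have $V(0)\ge0$ and $z\ge-O(\kappa\log N)$. Hence $V(z)\ge-O(\kappa\log N)$, and concavity gives $V(y)\ge-O(\Lambda\log N)$.

For large $c_0$, Lemma 1 therefore applies, and
$$2\delta/\theta=150L2^{-L}\kappa\|\bar q\|_1\le\frac1{4N^2}.$$
Now (16) gives (21) at step $t+1$. At the end,
$$\Gamma_T\le\frac1{2N^2}\le\frac{b_{\min}}2\min\{1,\varepsilon/\eta\}.$$

**Normalization.** We use the scaling identity of [1]. For $Y\in\mathcal D_1$, equation (14) gives
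$$\min_{t\ge0}P(tY)+1=(1+\kappa)\big(1-e^{-(P(Y)+1)/(1+\kappa)}\big).$$
Taking $Y=X(0)$ in (14) shows that $\min_{\mathcal D_1}P+1\le\kappa\log(1/b_{\min})$. Let $e_0$ be the error of the normalized output for $P$ on $\mathcal D_1$. It follows that
$$(1+\kappa)\,b_{\min}\big(1-e^{-e_0/(1+\kappa)}\big)\le\Gamma_T.$$
Hence $e_0\le2\Gamma_T/b_{\min}\le\varepsilon/\eta$, and the error for $g=\eta P$ is at most $\varepsilon$.

There are $T=O(L^2\sqrt\kappa)$ iterations of $O(L^{10})$ rounds each. The statement for $f$ follows from the choice of $\eta$ in Section 2. ∎

## E Further Consequences: Omitted Proofs

**Proof of the claim in Remark 3.** Redefine the costs through the approximate kernel at temperature $1$. This changes $f$ by at most $\eta\le\varepsilon/2$.

The other temperatures occur only in Lemma 5. The only relation between consecutive kernels used there is the formula for $e^{\Delta_k}$, which now holds within a factor $e^3$. This replaces $n^{3\beta}$ by $(e^2n)^{3\beta}$ in (10), and (9) is unchanged. ∎

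**Proof of Corollary 1.** Write $x=\|q(X)-b\|_1$. Pinsker's inequality gives $\mathbf{KL}(q(X)\|b)\ge x^2/2$.

(a) Let $\mathrm{OPT}$ be the minimum of $\eta\phi$ subject to $q=b$. Its minimizer has the form $X(w)$ for a Lagrange multiplier $w$. The equation $q^w=b$ shows that $\eta w_{ik}$ varies by at most $R$ over $k$, for each $i$. By Lemma 2(b), every $X\in\mathcal D_1$ therefore satisfies $\eta\phi(X)\ge\mathrm{OPT}-Rx$.

Apply Theorem 2 with $\tau=4R/\zeta$ and $\varepsilon=R\zeta$. The output satisfies
$$\eta\phi(X)+2Rx^2/\zeta\le\mathrm{OPT}+R\zeta.$$
This gives the cost bound. It also gives $2x^2\le\zeta x+\zeta^2$, that is, $x\le\zeta$.

(b) Solve the RSBP with $\tau=\|C\|_\infty^2/\varepsilon$ to error $\varepsilon/2$. As in [25], scale down the overfull rows and refill the deficits with a rank-one matrix. This restores the marginals and increases the transport cost by at most
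$$\|C\|_\infty x/2\le\tau x^2/2+\varepsilon/8.$$
The rounded cost is thus at most $f(X)+\varepsilon/8$. Finally, $\min f$ is at most the optimal Wasserstein barycenter cost. ∎

**Proof of Theorem 3.** Take
$$\mathcal D=\mathbb R^n_+,\quad q(x)=Ax,\quad\phi(x)=\langle c,x\rangle/\eta-H(x),\quad V(w)=c/\eta+A^\top w,\quad X(w,\xi)=\xi.$$
Lemma 2 and the properties of $V$ still hold. So do the proof of (4), started from $w=0$, and Appendix D, started from the uniform vector.

In Appendix C, the load $A\xi$ does not depend on $d$. Condition (7) is therefore solved exactly, one coordinate at a time, and Lemmas 4 and 5 are immediate. Finally, (11) follows from
$$\sum_kA_{kj}d_k\ge\Lambda\sum_kA_{kj}\log(A_{kj}\xi_j/\mu_k)\ge\Lambda(\log\xi_j-\log r-\log\mu_{\max}).$$
The rest of the argument is unchanged. ∎

## F Lower Bound: Proof of Theorem 4

Let all measures be uniform. Take $\omega_1=1/2$ and the remaining weights equal. Set $C_{1kj}=0$ for $j\in\{k,k+1\}$, and $C_{ikk}=0$ for $i\ge2$. All other costs equal $\tau$. The diagonal plans show that $\min f=0$.

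**Symmetry.** We claim that after $t$ exchanges, all sites with index in $[t+1,n-t]$ have the same state, and so do the atoms of each measure with index in that range. Indeed, the multiset that a node receives is determined by the global multiset of states and the states of its zero-cost neighbours. The indices of these neighbours differ from its own by at most one. The claim follows by induction.

Put $l=n/2$. With fewer than $l$ exchanges, the output therefore satisfies
$$(X_1)_{l,l+1}=(X_1)_{l+1,l+1}.\tag{22}$$

**The error.** By convexity, we may replace $X_2,\dots,X_m$ by their average. For $i=1,2$, let $o_i$ be the mass of $X_i$ on entries of cost $\tau$, and let $x_i=\|X_i\mathbf 1-\mathbf p_i\|_1$. Define
$$\alpha_k=\begin{cases}1&k\le l,\\-1&k>l,\end{cases}\qquad\alpha'_j=\operatorname{sign}(l+1-j).$$
On the zero-cost entries of $C_1$, the difference $\alpha_k-\alpha'_j$ vanishes except at the two entries in (22). There it equals $1$ and $-1$, so these two contributions cancel. Comparing both plans through their common column sum gives
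$$|\langle\alpha,X_1\mathbf 1\rangle-\langle\alpha',X_2\mathbf 1\rangle|\le2(o_1+o_2).$$
On the other hand, $\langle\alpha,\mathbf p_1\rangle=0$ and $\langle\alpha',\mathbf p_2\rangle=1/n$. Hence
$$\frac1n\le2(o_1+o_2)+x_1+x_2.$$
So either $o_1+o_2\ge1/(4n)$ or $x_1+x_2\ge1/(2n)$. In both cases, Pinsker's inequality gives
$$f(X)\ge\frac\tau2(o_1+o_2)+\frac\tau4(x_1^2+x_2^2)\ge\frac{\tau}{32n^2}.\qquad∎$$
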